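# Stable set polytopes of random bipartite graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *extension complexity* $\mathsf{xc}(P)$ of a polytope $P$ is the least number of facets of a polytope of which $P$ is an affine image. Aprile, Faenza, Fiorini, Huynh and Macchia showed that $\mathsf{xc}(\mathsf{STAB}(G))=O(n^2/\log n)$ for every $n$-vertex bipartite graph $G$. We ask what happens for a typical bipartite graph, and we prove that for almost all of them $O(n\log^4 n)$ inequalities suffice. More generally, let $G$ be a random bipartite graph with edge probability $p$, and let $\mu=\min\{np,1/p\}$. We show that $\mathsf{xc}(\mathsf{STAB}(G))$ lies between $n\mu$ and $n\mu^2$, up to factors $n^{o(1)}$. For randomized formulations, which need only contain each vertex with probability $1/2$, the optimal size is $n^{1+o(1)}\mu$ at every density. We also show that weighting the entries of the edge vs stable set matrix never gives a lower bound above $O(n^{4/3})$.

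## 1 Introduction

An *extension* of a polytope $P$ is a polytope that some affine map sends onto $P$. The *extension complexity* $\mathsf{xc}(P)$ is the least number of facets of an extension. Equivalently, it is the least number of inequalities needed to describe $P$ when equations and auxiliary variables are free.

A central example is the *stable set polytope* $\mathsf{STAB}(G)$, whose vertices are the characteristic vectors of the stable sets of a graph $G$. Fiorini, Massar, Pokutta, Tiwary and de Wolf [7] proved that its extension complexity can be superpolynomial, and Göös, Jain and Watson [10] found $n$-vertex graphs for which it is $2^{\Omega(n/\log n)}$. Hard graphs are not rare: Braun, Fiorini and Pokutta [5] gave superpolynomial lower bounds for Erdős–Rényi graphs.

In this paper $G$ is always bipartite, with edge set $E$ and colour classes $A$ and $B$ of size at most $n$, where $n\geqslant2$. Then
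$$\mathsf{STAB}(G)=\{x\in[0,1]^{A\cup B}\mid x_a+x_b\leqslant 1\text{ for all }ab\in E\},\tag{1}$$
so $\mathsf{xc}(\mathsf{STAB}(G))\leqslant 4n+|E|$. Aprile, Faenza, Fiorini, Huynh and Macchia [3] proved a general upper bound of $O(n^2/\log n)$, and a lower bound of $\Omega(n\log n)$ for incidence graphs of projective planes. The worst case is discussed further by Hu and Laurent [12] and, in terms of edge polytopes, by Hrubeš and Talebanfard [11].

We ask instead about the typical case, which does not seem to have been studied. Let $G(n,n,p)$ be the random bipartite graph with $|A|=|B|=n$ in which each edge is present independently with probability $p$. An event holds *with high probability* (w.h.p.) if its probability tends to $1$ as $n\to\infty$.

There is good reason to expect $G(n,n,1/2)$ to be as hard as possible. The upper bound in [3] comes, via [6], from Tuza's theorem [15] that the edges can be covered by bicliques with $O(n^2/\log n)$ vertices in total. This is optimal for $G(n,n,1/2)$, where w.h.p. every biclique has a side of size $O(\log n)$. However, the extension complexity turns out to be within a polylogarithmic factor of the dimension.

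**Theorem 1.** *If $G=G(n,n,1/2)$, then w.h.p.*
$$\mathsf{xc}(\mathsf{STAB}(G))=O\big(n\log^3 n\,(\log\log n)^4\big).$$

Our formulations are assembled from smaller random ones, and it is useful to measure these as well. Let $\mathsf{rxc}(P)$ be the least $r$ for which there is a finitely supported random polytope $Q\subseteq P$ such that $\mathsf{xc}(Q)\leqslant r$ always, and each vertex of $P$ lies in $Q$ with probability at least $1/2$. For any fixed linear objective, optimizing over $Q$ returns a point of $P$ that is optimal with probability at least $1/2$. Clearly $\mathsf{rxc}(P)\leqslant\mathsf{xc}(P)$.

Theorem 1 follows from a deterministic statement.

**Theorem 2.** *Let $k\geqslant 2$ be an integer, and suppose that every stable set of $G$ has at most $k$ vertices in $A$ or at most $k$ vertices in $B$. Then*
$$\mathsf{rxc}(\mathsf{STAB}(G))=O(nk\log^4k)\quad\text{and}\quad \mathsf{xc}(\mathsf{STAB}(G))=O(nk^2\log^4k\,\log n).$$

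We complement this with a lower bound that holds at every density.

**Theorem 3.** *Fix $\varepsilon>0$. Let $p=p(n)\in[1/n,1]$, let $\mu:=\min\{np,1/p\}$, and let $G=G(n,n,p)$. Then w.h.p.*

(i) $n^{1-\varepsilon}\mu\leqslant\mathsf{rxc}(\mathsf{STAB}(G))\leqslant O(n\mu\log^5n)$;

(ii) $n^{1-\varepsilon}\mu\leqslant\mathsf{xc}(\mathsf{STAB}(G))\leqslant O(\min\{n^2p,\ np^{-2}\log^7n\})$.

For $p\leqslant n^{-1/2}$, the description (1) is therefore optimal up to a factor $n^{o(1)}$. As more edges are added, the polytope eventually becomes easier: its extension complexity is $n^{3/2+o(1)}$ at $p=n^{-1/2}$ and $n^{1+o(1)}$ at $p=1/2$. It is $n^{1+o(1)}$ exactly when $\mu=n^{o(1)}$.

Part (i) determines the exponent of $\mathsf{rxc}$ for all $p$. For $\mathsf{xc}$ we leave a gap when $p=n^{-\alpha}$ with $0<\alpha<1/2$: the exponent lies between $1+\alpha$ and $\min\{1+2\alpha,2-\alpha\}$.

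Our upper bound uses colour coding [2], which Kaibel, Pashkovich and Theis [13] combined with Balas' theorem to describe small matchings, together with two-level hashing in the style of [8]. Our lower bound starts from the stable sets and the centered rectangles introduced in [3]. It replaces the counting of rectangles by a dimension count, which relies on the method of Golovnev, Regev and Weinstein [9] and Alon, Balla, Gishboliner, Mond and Mousset [1] for the minrank of random graphs.

**Paper Organization.** Section 2 collects the polyhedral tools. Theorems 1 and 2 and the upper bounds of Theorem 3 are proved in Section 3, and the lower bounds in Section 4. In Section 5 we construct small rectangle covers for all bipartite graphs. These show that the weighting method of [3] cannot prove Theorem 3.

## 2 Unions of Polytopes and Slack Vectors

We identify stable sets with their characteristic vectors. We write $N(X)$ for the set of neighbours of $X$ in $G$, and $\log$ for the binary logarithm. For the upper bound we need only the following result.

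**Lemma 4 (Balas [4]).** *If $P_1,\dots,P_t$ are nonempty polytopes in the same space, then*
$$\mathsf{xc}(\mathsf{conv}(P_1\cup\dots\cup P_t))\leqslant\sum_{i=1}^t(\mathsf{xc}(P_i)+1).$$

The *slack vector* of a point $x\in\mathsf{STAB}(G)$ is the vector in $\mathbb R^E_{\geqslant0}$ whose entry at $ab$ is $1-x_a-x_b$. For the lower bound we use the easy direction of Yannakakis' factorization theorem [16].

**Lemma 5.** *Let $Q\subseteq\mathsf{STAB}(G)$ be a polytope with $\mathsf{xc}(Q)\leqslant r$. Then there are $g_0,\dots,g_r\in\mathbb R^E_{\geqslant0}$ such that the slack vector of every point of $Q$ is a nonnegative combination of $g_0,\dots,g_r$.*

*Proof.* We may assume that $Q$ is nonempty. Take an extension of $Q$ described by $r$ inequalities. The slack of an edge $e$ is a nonnegative affine function on this extension. By Farkas' lemma, it equals a constant $g_0(e)\geqslant0$ plus a combination of the slacks of the $r$ inequalities, with coefficients $g_1(e),\dots,g_r(e)\geqslant0$. ∎

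As in [3], for $X\subseteq A$ we consider the stable set $S(X):=X\cup(B\setminus N(X))$, and we denote its slack vector by $f_X$. For an edge $ab$ with $a\in A$ and $b\in B$,
$$f_X(ab)=\begin{cases}1&\text{if }a\notin X\text{ and }b\in N(X),\\0&\text{otherwise.}\end{cases}$$

## 3 A Near-Linear Upper Bound

In this section we prove Theorem 2. The starting point is simple. If a stable set has at most one vertex in a set $C\subseteq A$, then the inequalities for all edges between $C$ and a vertex $b$ can be replaced by a single one.

**Lemma 6.** *Let $\Pi$ be a partition of a set $H\subseteq A$ into at most $K$ parts. There is a polytope $Q(\Pi)\subseteq\mathsf{STAB}(G[H\cup B])$, described by at most $(K+4)n$ inequalities, that contains every stable set of $G[H\cup B]$ with at most one vertex in each part.*

*Proof.* Let $Q(\Pi)$ consist of all $x\in[0,1]^{H\cup B}$ such that
$$x_b+\sum_{a\in C\cap N(b)}x_a\leqslant1\qquad\text{for all }C\in\Pi\text{ and }b\in B.$$
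These constraints imply the edge inequalities, so $Q(\Pi)\subseteq\mathsf{STAB}(G[H\cup B])$ by (1). Let $S$ be a stable set as in the statement. If $b\in S$, then the sum over $C\cap N(b)$ is $0$. If $b\notin S$, then it is at most $1$. Hence $S\in Q(\Pi)$. ∎

If only a few parts are occupied, the dependence on $K$ can be made logarithmic.

**Lemma 7.** *Let $\Pi$ be a partition of $H\subseteq A$ into at most $K$ parts, where $K\geqslant 2$, and let $\lambda$ be a positive integer. There is a polytope $Q(\Pi,\lambda)\subseteq\mathsf{STAB}(G[H\cup B])$ of extension complexity $O(n\lambda^3\log K)$ that contains every stable set of $G[H\cup B]$ with at most $\lambda$ vertices in $H$ and at most one vertex in each part.*

*Proof.* A uniformly random map $\Pi\to[\lambda^2]$ is injective on a given set of at most $\lambda$ parts with probability at least $1/2$. There are at most $(K+1)^\lambda$ such sets. By the union bound, there is a family of $\lceil\lambda\log(K+1)\rceil+1$ maps such that on each of these sets some map is injective.

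Merging the parts with equal image, each map gives a partition $\Pi'$ of $H$ into at most $\lambda^2$ parts. Let $Q(\Pi,\lambda)$ be the convex hull of the polytopes $Q(\Pi')$, and apply Lemmas 4 and 6. ∎

*Proof of Theorem 2.* Put $\lambda:=\lceil\log k\rceil+3$. Choose maps $h:A\to[k]$ and $h':A\to[2k^2]$ uniformly at random. For $i\in[k]$, let $H_i:=h^{-1}(i)$, and let $\Pi_i$ be the partition of $H_i$ according to the value of $h'$. Define
$$Q_A:=\{x\in\mathbb R^{A\cup B}\mid x|_{H_i\cup B}\in Q(\Pi_i,\lambda)\text{ for all }i\in[k]\}.$$
Every vertex and every edge of $G$ belongs to some $G[H_i\cup B]$, so $Q_A\subseteq\mathsf{STAB}(G)$ by (1). Imposing the $k$ formulations simultaneously gives
$$\mathsf{xc}(Q_A)=O(k\cdot n\lambda^3\log k)=O(nk\log^4k).$$

Fix $X\subseteq A$ with $|X|\leqslant k$. The probability that $h'$ is not injective on $X$ is at most $\binom k2/(2k^2)\leqslant1/4$. The probability that some $H_i$ contains $\lambda$ or more vertices of $X$ is at most
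$$k\binom k\lambda k^{-\lambda}\leqslant \frac{k}{\lambda!}\leqslant\frac{k}{2^{\lambda-1}}\leqslant\frac14 .$$
So with probability at least $1/2$, the polytope $Q_A$ contains all stable sets $S$ with $S\cap A=X$.

Define $Q_B$ by exchanging the roles of $A$ and $B$. By the hypothesis, each stable set lies in $\mathsf{conv}(Q_A\cup Q_B)$ with probability at least $1/2$. By Lemma 4, this proves the bound on $\mathsf{rxc}$.

There are at most $(n+1)^k$ choices for $X$. Hence there are $\lceil k\log(n+1)\rceil+1$ outcomes of $Q_A$ whose union contains every stable set with at most $k$ vertices in $A$, and the same holds for $B$. The convex hull of all these polytopes is $\mathsf{STAB}(G)$, and Lemma 4 gives the bound on $\mathsf{xc}$. ∎

*Proof of Theorem 1 and of the upper bounds in Theorem 3.* Let $k:=\lceil3p^{-1}\ln n\rceil$. The probability that $G(n,n,p)$ has a stable set with $k$ vertices in each colour class is at most
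$$n^{2k}(1-p)^{k^2}\leqslant(n^2e^{-pk})^k\leqslant n^{-k}.$$
So w.h.p. Theorem 2 applies with this $k$. For $p=1/2$ we obtain Theorem 1. For $p\geqslant1/n$ we have $\log k=O(\log n)$, which gives $\mathsf{rxc}=O(np^{-1}\log^5n)$ and $\mathsf{xc}=O(np^{-2}\log^7n)$. Finally, w.h.p. $|E|\leqslant2n^2p$, so both quantities are $O(n^2p)$ by (1). ∎

Note that the hypothesis of Theorem 2 is preserved when edges are added between $A$ and $B$. Thus, if we start from *any* bipartite graph and add each missing edge with probability $1/\log n$, then w.h.p. the extension complexity becomes at most $n\log^{O(1)}n$.

## 4 A Lower Bound for Every Density

In this section we prove the lower bound on $\mathsf{rxc}$ in Theorem 3, which implies the one on $\mathsf{xc}$.

The plan is as follows. Given a formulation of size $r$, we choose a random set $T_b\subseteq N(b)$ for each $b\in B$ and test the formulation on the stable sets $S(T_b)$. We cut each vector from Lemma 5 into boundedly many pieces, and we assign each piece to a vertex of $G$. This attaches a vector space to every vertex, with total dimension $O(r+n)$. We then show that the number of pairs $(c,b)$ with $c\in T_b$ is at most a constant times this total dimension.

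We first gather some lemmas. The first is a standard form of the Chernoff bound.

**Lemma 8.** *Let $Z$ be a sum of independent random variables with values in $[0,M]$, and suppose that $\mathbb E Z\leqslant m$. Then $\Pr[Z\geqslant x]\leqslant(em/x)^{x/M}$ for all $x>0$.*

A real matrix of order $\nu$ and rank $\rho$ with $\sigma$ nonzero entries is a *$(\nu,\rho,\sigma)$-matrix* if it has $\rho$ rows forming a row basis and $\rho$ columns forming a column basis, such that these $2\rho$ vectors have at most $4\rho\sigma/\nu$ nonzero entries in total. The next statement consists of Lemmas 2.2, 2.4 and 2.5 of [1]. Parts (i) and (iii) go back to [9].

**Lemma 9.**

(i) *Every matrix of order $\nu_0$ and rank $\rho_0$ has a principal submatrix that is a $(\nu,\rho,\sigma)$-matrix with $\rho/\nu\leqslant\rho_0/\nu_0$.*

(ii) *The $(\nu,\rho,\sigma)$-matrices have at most $\binom\nu\rho^2\nu^{20\rho\sigma/\nu}$ different supports.*

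(iii) *A matrix of order $\nu$ and rank $\rho$ with no zero on the diagonal has at least $\nu^2/(4\rho)$ nonzero entries.*

**Definition 10.** A digraph $D$ is *$\kappa$-incompressible* if the following holds for every $J\subseteq V(D)$. Every real $J\times J$ matrix that has no zero on the diagonal, and whose nonzero off-diagonal entries all correspond to arcs of $D$, has rank at least $\kappa|J|$.

The arcs of our digraphs will not be independent, so we need the following variant of the main theorem of [1]. The proof is their union bound.

**Lemma 11.** *Fix $\gamma\in(0,1]$ and let $\kappa:=\gamma/160$. Let $D$ be a random loopless digraph on a fixed set of at most $n$ vertices. Let $\mathcal E$ be an event such that $\Pr[\mathcal E\text{ and }F\subseteq E(D)]\leqslant n^{-\gamma|F|}$ for every set $F$ of arcs. Then the probability that $\mathcal E$ holds and $D$ is not $\kappa$-incompressible is $O(n^{-10})$.*

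*Proof.* If $D$ is not $\kappa$-incompressible, then by Lemma 9(i) this is witnessed by a $(\nu,\rho,\sigma)$-matrix with $\rho<\kappa\nu$. Lemma 9(iii) gives $\nu\leqslant4\kappa\sigma$. In particular $\sigma\geqslant40/\gamma$, and the matrix has at least $\sigma/2$ nonzero entries off the diagonal.

Fix $\sigma$. By Lemma 9(ii), the number of choices for $\nu$, $\rho$, the index set and the support is at most
$$\max_{1\leqslant\nu\leqslant4\kappa\sigma}\ n^2\cdot n^\nu\cdot4^\nu\cdot n^{20\kappa\sigma}\leqslant n^{40\kappa\sigma}=n^{\gamma\sigma/4}.$$
For each choice, the probability that $\mathcal E$ holds and $D$ has all the required arcs is at most $n^{-\gamma\sigma/2}$. Summing $n^{-\gamma\sigma/4}$ over $\sigma\geqslant40/\gamma$ gives $O(n^{-10})$. ∎

We now prove the lower bound in the following form.

**Theorem 12.** *Fix $\delta\in(0,1/4)$, and suppose that $\mu=\min\{np,1/p\}\geqslant n^{2\delta}$. Then w.h.p. the graph $G=G(n,n,p)$ satisfies $\mathsf{rxc}(\mathsf{STAB}(G))=\Omega(n^{1-\delta}\mu)$.*

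*Proof.* Throughout, $n$ is large and implicit constants depend only on $\delta$. Put
$$t:=\lceil4/\delta\rceil,\qquad \theta:=n^{-\delta}\min\{1,1/(np^2)\},\qquad d:=\theta np=n^{-\delta}\mu .$$
Then $d\geqslant n^\delta$, $\theta\leqslant n^{-\delta}$ and $dp\leqslant n^{-\delta}$.

Let $G'$ be obtained from $G$ by keeping each edge independently with probability $\theta$. For $b\in B$, let $T_b$ be the set of neighbours of $b$ in $G'$. The symbol $N$ always refers to $G$. For $c\in A$, let $D_c$ be the digraph on
$$I_c:=\{b\in B\mid c\in T_b\}$$
that has an arc from $b$ to $b'\neq b$ whenever $b'\in N(T_b\setminus\{c\})$. Put $\gamma:=\delta/(2t^2)$ and $\kappa:=\gamma/160$. We call $G'$ *good* if all its degrees lie in $[d/2,2d]$ and every $D_c$ is $\kappa$-incompressible.

**Claim 13.** *W.h.p. $G$ has the following properties.*

(a) *$\theta\,|N(b)\cap N(b')|\leqslant n^{-\delta/2}$ for all distinct $b,b'\in B$.*

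(b) *$G$ has no $K_{t,t}$ subgraph.*

(c) *$\Pr[G'\text{ is good}\mid G]\geqslant9/10$.*

*Subproof.* Let $x:=6\max\{np^2,\log n\}$. By Lemma 8, two given vertices of $B$ have $x$ or more common neighbours with probability at most $2^{-x}\leqslant n^{-6}$. Since $\theta x\leqslant6n^{-\delta}\log n$, property (a) follows. As $p\leqslant n^{-2\delta}$, the expected number of copies of $K_{t,t}$ is at most $n^{2t}p^{t^2}\leqslant n^{-6t}$. This gives (b).

For (c), by Markov's inequality it suffices to show that $G'$ is good w.h.p. over the joint choice of $G$ and $G'$. The degrees of $G'$ are binomial with mean $d\geqslant n^\delta$, so w.h.p. they all lie in $[d/2,2d]$.

Fix $c\in A$, condition on $I_c$, and assume that $|I_c|\leqslant2d$. This conditioning does not affect the edges at the other vertices of $A$. Let $\mathcal E$ be the event that $|N(z)\cap I_c|<t$ for all $z\in A\setminus\{c\}$. It fails with probability at most $n(2dp)^t=O(n^{-3})$.

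Say that $z\in A\setminus\{c\}$ *creates* the arc $(b,b')$ if $z\in T_b\cap N(b')$. This happens with probability $\theta p^2$. Given a nonempty set $F$ of possible arcs, let $Z_z$ be the minimum of $t^2$ and the number of arcs of $F$ created by $z$. The variables $Z_z$ are independent, and their sum has mean at most $n\theta p^2|F|\leqslant n^{-\delta}|F|$. If $\mathcal E$ holds and $F\subseteq E(D_c)$, then their sum is at least $|F|$. By Lemma 8,
$$\Pr[\mathcal E\text{ and }F\subseteq E(D_c)]\leqslant(en^{-\delta})^{|F|/t^2}\leqslant n^{-\gamma|F|}.$$
By Lemma 11, $D_c$ fails to be $\kappa$-incompressible with probability $O(n^{-3})$. A union bound over $c$ finishes the proof. □

From now on $G$ is a fixed graph with properties (a)–(c), and $G'$ remains random. We next examine how a given set $L\subseteq B$ can be contained in $N(T_b)$.

Put $\eta:=\delta/16$. A set $L\subseteq B$ is *small* if $|L|<2t/\eta$, and *large* otherwise. A vertex $z\in A$ is *heavy for $L$* if $|N(z)\cap L|\geqslant\eta|L|$. Given a sequence $(z_1,\dots,z_s)$ of vertices of $A$ with $0\leqslant s\leqslant t$, define
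$$L_0:=L,\qquad L_i:=L_{i-1}\setminus N(z_i)\quad(i\in[s]).$$
The sequence is a *chain for $L$* if, for every $i\in[s]$, the set $L_{i-1}$ is large and $z_i$ is heavy for $L_{i-1}$. We call $L_s$ the *remainder* of the chain. The vertices of a chain are distinct, and every prefix of a chain is a chain.

**Claim 14.** *Every $L\subseteq B$ has $O(1)$ chains.*

*Subproof.* Let $L'$ be large. Since $\eta|L'|\geqslant2t$, the neighbourhood of a vertex that is heavy for $L'$ contains at least an $(\eta/2)^t$ fraction of the $t$-subsets of $L'$. By (b), each $t$-subset has fewer than $t$ common neighbours. So at most $t(2/\eta)^t$ vertices are heavy for $L'$. As chains have length at most $t$, the claim follows. □

**Claim 15.** *Fix $L\subseteq B$ and $b\in B$. The following implication holds with probability $1-O(n^{-4})$: if $L\subseteq N(T_b)$, then some chain for $L$ is contained in $T_b$ and has a small remainder.*

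*Subproof.* We exclude two events. The first is that $T_b$ contains a chain for $L$ of length $t$. By Claim 14, its probability is $O(\theta^t)=O(n^{-4})$.

The second is that some chain for $L$ has a large remainder $L'$ such that $L'\subseteq N(T_b)$ and no vertex of $T_b$ is heavy for $L'$. Fix a large remainder $L'$. Let $Z$ be the sum of $|N(z)\cap(L'\setminus\{b\})|$ over all $z\in T_b$ that are not heavy for $L'$. This is a sum of independent variables with values in $[0,\eta|L'|]$, and by (a),
$$\mathbb EZ\leqslant\sum_{b'\in L'\setminus\{b\}}\theta\,|N(b)\cap N(b')|\leqslant n^{-\delta/2}|L'|.$$
The event requires $Z\geqslant|L'|-1\geqslant|L'|/2$. By Lemma 8, this has probability at most $(2en^{-\delta/2})^{1/(2\eta)}=O(n^{-4})$. By Claim 14, there are only $O(1)$ choices for $L'$.

Suppose that neither event occurs and that $L\subseteq N(T_b)$. Take a longest chain for $L$ contained in $T_b$. Its length is less than $t$. If its remainder were large, then some vertex of $T_b$ would be heavy for the remainder, and we could extend the chain. So the remainder is small. □

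Let $r:=\mathsf{rxc}(\mathsf{STAB}(G))$, and note that $r\leqslant n^2+4n$. Let $Q$ be a random polytope attaining $r$, chosen independently of $G'$. For each outcome of $Q$, fix vectors $g_0,\dots,g_r$ as in Lemma 5, and let $L^i$ be the set of vertices of $B$ incident to an edge in the support of $g_i$. Define
$$B^*:=\{b\in B\mid S(T_b)\in Q\}.$$
We have $\mathbb E|B^*|\geqslant n/2$ and $|B^*|\leqslant n$, so $|B^*|\geqslant n/4$ with probability at least $1/3$. By (c), $G'$ is good with probability at least $9/10$. Since $Q$ and $G'$ are independent, with probability $1-O(1/n)$ the implication in Claim 15 holds for all the sets $L^i$ and all $b\in B$. We fix an outcome in which these three events all occur. The rest of the proof is linear algebra.

For $g\in\mathbb R^E$ and $L\subseteq B$, let $g[L]$ be the vector that agrees with $g$ on the edges incident to $L$ and is zero elsewhere. We write $g[b]$ for $g[\{b\}]$, and $\mathbf 1$ for the all-ones vector. We define subspaces $U_c$ ($c\in A$) and $W_b$ ($b\in B$) of $\mathbb R^E$ by listing their generators.

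- For each $c\in A$, the vector $f_{\{c\}}$ is a generator of $U_c$. For each $b\in B$, the vector $\mathbf 1[b]$ is a generator of $W_b$.
- For each $i$ and each chain $(z_1,\dots,z_s)$ for $L^i$ with $s\geqslant1$, the vector $g_i[L^i_{s-1}\cap N(z_s)]$ is a generator of $U_{z_s}$.
- For each $i$, each chain for $L^i$ with a small remainder, and each $b$ in that remainder, the vector $g_i[b]$ is a generator of $W_b$.

By Claim 14,
$$\sum_{c\in A}\dim U_c+\sum_{b\in B}\dim W_b=O(r+n).\tag{2}$$

Call a pair $(c,b)$ *tested* if $b\in B^*$ and $c\in T_b$. There are at least $nd/8$ tested pairs.

**Claim 16.** *For every tested pair $(c,b)$ there is a vector $v_{cb}\in U_c$ such that*

(i) *$v_{cb}[b']\in W_{b'}$ for all $b'\in N(c)\setminus N(T_b\setminus\{c\})$;*

(ii) *for $a\in T_b$, the entry of $v_{cb}+\mathbf 1$ at the edge $ab$ is $1$ if $a=c$, and $0$ otherwise.*

*Subproof.* Write $T:=T_b$. Since $S(T)\in Q$, we have $f_T=\sum_i\lambda_ig_i$ with all $\lambda_i\geqslant0$. If $\lambda_i>0$, then $g_i$ vanishes wherever $f_T$ does. Thus $g_i$ vanishes on all edges incident to $T$, and $L^i\subseteq N(T)$. Hence $T$ contains a chain $(z_1,\dots,z_s)$ for $L^i$ with a small remainder $L^i_s$, and
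$$g_i=\sum_{j=1}^sg_i[L^i_{j-1}\cap N(z_j)]+\sum_{b'\in L^i_s}g_i[b'].$$
Collecting terms, we obtain
$$f_T=w+\sum_{z\in T}u_z .$$
Here $w[b']\in W_{b'}$ for all $b'\in B$. Each $u_z$ lies in $U_z$, is supported on the edges incident to $N(z)$, and vanishes on the edges incident to $T$. Set $v_{cb}:=u_c-f_{\{c\}}$.

If $b'$ is as in (i), then $c$ is its only neighbour in $T$. So $f_T[b']=f_{\{c\}}[b']$, and $u_z[b']=0$ for all $z\neq c$. Therefore $v_{cb}[b']=-w[b']\in W_{b'}$.

For (ii), let $a\in T$. Then $u_c(ab)=0$, while $f_{\{c\}}(ab)$ is $0$ if $a=c$ and $1$ otherwise. □

We say that a tested pair $(c,b)$ is *charged to $b$* if $v_{cb}[b]\in W_b$, and *charged to $c$* otherwise.

**Claim 17.** *For each $b\in B$, at most $\dim W_b$ pairs are charged to $b$.*

*Subproof.* If $(c,b)$ is charged to $b$, then $v_{cb}[b]+\mathbf 1[b]\in W_b$. By Claim 16(ii), the restrictions of these vectors to the edges between $T_b$ and $b$ are distinct unit vectors. So the vectors are linearly independent. □

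**Claim 18.** *For each $c\in A$, at most $\kappa^{-1}\dim U_c$ pairs are charged to $c$.*

*Subproof.* Let $J\subseteq I_c$ be the set of all $b$ such that $(c,b)$ is charged to $c$. For each $b\in J$ we have $v_{cb}[b]\notin W_b$, so there is a linear functional $\varphi_b$ that vanishes on $W_b$ and satisfies $\varphi_b(v_{cb}[b])=1$. Define a $J\times J$ matrix by
$$M_{bb'}:=\varphi_{b'}(v_{cb}[b']).$$
Its rows are images of vectors of $U_c$ under a single linear map, so its rank is at most $\dim U_c$.

The diagonal entries of $M$ are $1$. If $b\neq b'$ and $(b,b')$ is not an arc of $D_c$, then $b'\in N(c)\setminus N(T_b\setminus\{c\})$, so $M_{bb'}=0$ by Claim 16(i). Since $D_c$ is $\kappa$-incompressible, the rank of $M$ is at least $\kappa|J|$. □

Every tested pair is charged to one of its two vertices. By Claims 17 and 18 and by (2), we get $nd/8=O(r+n)$. Since $d\geqslant n^\delta$, it follows that $r=\Omega(nd)=\Omega(n^{1-\delta}\mu)$. ∎

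*Proof of the lower bounds in Theorem 3.* We may assume that $\varepsilon<1/2$. Put $\delta:=\varepsilon/3$. If $\mu\geqslant n^{2\delta}$, we apply Theorem 12. Otherwise, note that the $2n$ unit vectors are vertices of $\mathsf{STAB}(G)$. So some outcome of the random polytope $Q$ contains at least $n$ of them, and it has dimension at least $n-1$. Hence $\mathsf{rxc}(\mathsf{STAB}(G))\geqslant n-1\geqslant n^{1-\varepsilon}\mu$ for large $n$. ∎

## 5 Small Rectangle Covers for All Bipartite Graphs

In this section we show that the method of [3] cannot yield Theorem 3.

The *edge vs stable set matrix* $M(G)$ has entry $1$ in position $(e,S)$ if the edge $e$ is disjoint from the stable set $S$, and entry $0$ otherwise. A *rectangle* is an all-ones submatrix. The method of [3] puts nonnegative weights on the $1$-entries so that every rectangle has weight at most $1$. The total weight is then a lower bound on the extension complexity. Fooling sets are the special case in which all weights are $0$ or $1$.

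A *fractional cover* puts nonnegative weights on the rectangles so that every $1$-entry is covered with weight at least $1$. Its *size* is its total weight. By double counting, no bound obtained by the above method exceeds the size of a fractional cover.

The next theorem is an analogue of a result of Khoshkhah and Theis [14] for the spanning tree polytope. Like the centered rectangles of [3], it exploits the fact that a stable set containing $c$ avoids $N(c)$.

**Theorem 19.** *For every bipartite graph $G$ with at most $n$ vertices in each colour class,*

(i) *the $1$-entries of $M(G)$ can be covered by $2n\lceil\sqrt n\,\rceil$ rectangles;*

(ii) *$M(G)$ has a fractional cover of size $O(n^{4/3})$.*

*Proof.* For $P\subseteq A$ and $L\subseteq B$, let $R(P,L)$ be the rectangle whose rows are the edges between $P$ and $L$ and whose columns are the stable sets disjoint from $P\cup L$.

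(i) Partition $A$ into at most $\lceil\sqrt n\,\rceil$ parts of size at most $\lceil\sqrt n\,\rceil$. Take the rectangle $R(H\cap N(b),\{b\})$ for every part $H$ and every $b\in B$. Also take $R(\{a\},N(c))$ for every ordered pair $a,c$ of vertices in the same part.

Let $(ab,S)$ be a $1$-entry, and let $H$ be the part containing $a$. If $S$ avoids $H\cap N(b)$, then a rectangle of the first kind covers the entry. Otherwise there is a vertex $c\in S\cap H\cap N(b)$, and $R(\{a\},N(c))$ covers it.

(ii) Let $t:=\lceil n^{1/3}\rceil$. For each $b\in B$, let $P\subseteq N(b)$ contain each neighbour independently with probability $1/t$. Distribute a total weight of $3t$ over the rectangles $R(P,\{b\})$ in proportion to their probabilities. A $1$-entry $(ab,S)$ with $|S\cap N(b)|<t$ is then covered with weight at least
$$3t\cdot\frac1t\Big(1-\frac1t\Big)^{t-1}\geqslant1 .$$
Doing the same at each $a\in A$ covers the entries with $|S\cap N(a)|<t$.

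Finally, for each pair $(a',b')\in A\times B$, add weight $1/t^2$ to $R(N(b'),N(a'))$. This rectangle covers $(ab,S)$ whenever $a'\in S\cap N(b)$ and $b'\in S\cap N(a)$. Each remaining entry has at least $t^2$ such pairs. The total weight is at most $6nt+n^2/t^2=O(n^{4/3})$. ∎

For $p=n^{-\alpha}$ with $1/3<\alpha<2/3$, Theorem 3 gives a lower bound polynomially larger than $n^{4/3}$, so it is out of reach of any weighting of $M(G)$. Part (ii) also shows that a graph with a *tight fooling set* in the sense of [3], that is, a fooling set of size $|E|$, has $O(n^{4/3})$ edges.

## References

1. N. Alon, I. Balla, L. Gishboliner, A. Mond, F. Mousset. The minrank of random graphs over arbitrary fields. *Israel J. Math.* 235, 2020. arXiv:1809.01873.
2. N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM* 42, 1995.
3. M. Aprile, Y. Faenza, S. Fiorini, T. Huynh, M. Macchia. Extension complexity of stable set polytopes of bipartite graphs. *WG 2017*, LNCS 10520, 75–87. arXiv:1702.08741.
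4. E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Appl. Math.* 89, 1998.
5. G. Braun, S. Fiorini, S. Pokutta. Average case polyhedral complexity of the maximum stable set problem. *Math. Program.* 160, 2016.
6. S. Fiorini, V. Kaibel, K. Pashkovich, D. O. Theis. Combinatorial bounds on nonnegative rank and extended formulations. *Discrete Math.* 313, 2013.
7. S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* 62, 2015.
8. M. L. Fredman, J. Komlós, E. Szemerédi. Storing a sparse table with $O(1)$ worst case access time. *J. ACM* 31, 1984.
9. A. Golovnev, O. Regev, O. Weinstein. The minrank of random graphs. *APPROX/RANDOM 2017*, 46:1–13.
10. M. Göös, R. Jain, T. Watson. Extension complexity of independent set polytopes. *SIAM J. Comput.* 47, 2018.
11. P. Hrubeš, N. Talebanfard. On the extension complexity of polytopes separating subsets of the Boolean cube. arXiv:2105.11996.
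12. H. Hu, M. Laurent. On the linear extension complexity of stable set polytopes for perfect graphs. arXiv:1706.05496.
13. V. Kaibel, K. Pashkovich, D. O. Theis. Symmetry matters for the sizes of extended formulations. *IPCO 2010*, 135–148.
14. K. Khoshkhah, D. O. Theis. On the combinatorial lower bound for the extension complexity of the spanning tree polytope. *Oper. Res. Lett.* 46, 2018.
15. Zs. Tuza. Covering of graphs by complete bipartite subgraphs; complexity of 0–1 matrices. *Combinatorica* 4, 1984.
16. M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* 43, 1991.
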